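# Exact Interval Hessians Do Not Beat Regularized Newton: Tight Complexity Bounds for Nonconvex Optimization with Range Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval methods for nonconvex optimization learn about the derivatives of the objective on a whole region at once. The known lower bounds for finding stationary points assume pointwise information and do not apply to them. We prove that regional information on derivatives gives no worst-case speedup in high dimension. A randomized method may request, in every round, polynomially many exact suprema of convex functions of the derivatives over arbitrary sets. This includes exact interval Hessians in any basis and the exact αBB shift. For objectives with a Lipschitz $p$-th derivative, it still needs $\Omega(\epsilon^{-(p+1)/p})$ rounds, which regularized Taylor methods attain from point evaluations. Up to logarithmic factors, the bound already holds in dimension $O(\log^2(1/\epsilon))$. We also determine the value of a global bounding procedure for the objective itself. If its range on any box is available to a polynomially small tolerance, the complexity in dimension $n$ is $\min\{n,\epsilon^{-(p+1)/p}\}$ up to logarithmic factors. The proof hides a descent path among random oscillating decoys that create no stationary points.

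## 1. Introduction

The problem studied here is to find a point with $\|\nabla f(x)\|\le\epsilon$ for

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ may be nonconvex, $\nabla^pf$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Its natural scale is

$$T=\Delta L^{1/p}\epsilon^{-(p+1)/p}.\tag{1.2}$$

Steepest descent ($p=1$), the cubically regularized Newton method ($p=2$) [2] and higher-order regularization [3] solve it with $O(T)$ point evaluations.

Kumar et al. [1] brought a different kind of information to this problem. Their method INTHOP encloses the Hessian over a box and derives an αBB shift [4] from the enclosure. It reuses the shifted matrix until the iterates leave the box. They prove convergence without a rate, and their experiments show that performance depends strongly on the accuracy of the shift. They settle for estimates because the exact shift requires global optimization. This raises the question of what such a method could achieve if all its enclosures were exact and free. In global optimization, non-local information is known to allow guarantees that sampling cannot give [5].

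Three groups of lower bounds are relevant. First, Carmon et al. [6] proved that $\Omega(T)$ point queries are necessary in high dimension, even if all derivatives are returned. Zhou et al. [7] extended this to polynomially many point queries per round. Second, recent work reduces the dimension. For $p=1$ a fixed dimension suffices [8, 9]. For $p=2$, Wu et al. [10] give bounds from logarithmic dimension onward, and settle the trade-off between gradients and point Hessians studied in [11, 12]. Third, there are lower bounds for certain non-local oracles in convex optimization, such as proximal [13] and ball [14] oracles.

The first two groups rely on the fact that a query reveals nothing about distant parts of the function. A single interval Hessian over a large box violates this. The third group concerns different problems and oracles.

*This article proves that the bound $\Omega(T)$ holds against exact derivative ranges over arbitrary regions.* With polynomially many range computations per round, the results are as follows.

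1. For $n\gtrsim T\log T$, $\Theta(T)$ rounds are necessary and sufficient. For $n\gtrsim\log^2T$, $T/\operatorname{polylog}T$ rounds are still necessary, even with about $n/\log T$ arbitrary bits of further information on $f$ (Theorem 2).
2. If the range of $f$ on boxes is also available, to a polynomially small tolerance, the complexity is $\min\{n,T\}$ up to logarithmic factors (Theorem 3).

Our first chain of functions follows the pattern of [6]. The second is related to the hierarchy of hidden balls in [10]. The new step is a family of decoys whose derivatives contain those of the hidden path in their convex hull. It borrows the corrugations of convex integration [15]. Its analysis adapts the classical bound on average sensitivity by certificate size (see [16]).

Section 2 fixes notation. Section 3 describes the information model, the hard functions and a bisection algorithm. Section 4 proves the lower bound, Section 5 applies it to interval methods, and Section 6 concludes. Two proofs are placed in Appendix A.

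## 2. Notations

The integer $p\ge1$ is fixed. The letter $C$ denotes constants that depend only on $p$ and may change between occurrences. Logarithms are binary. Vectors carry the Euclidean norm and tensors the induced operator norm.

The class $\mathcal F$ consists of the $p$ times continuously differentiable $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz $\nabla^pf$ and $f(0)-\inf f\le\Delta$. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. A box is a product of compact intervals, possibly of zero width. We write $\partial_e$ for the derivative along $e$, and

$$Jf(x)=\big(\nabla f(x),\dots,\nabla^rf(x)\big).$$

On $\mathcal F$ one takes $r\le p$. Our hard functions are smooth ($C^\infty$), and the lower bounds allow any finite $r$.

## 3. Methodology

### 3.1 Range Information

A **probe** returns one exact number. This is either a value $f(x)$ or a supremum

$$\sup_{x\in K}\varphi\big(x,Jf(x)\big).\tag{3.1}$$

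Here $K\subseteq\mathbb R^n$ is any nonempty set, and $\varphi(x,\cdot)$ is a real convex function for each $x$. The dependence on $x$ is arbitrary.

| Quantity on the region $K$ | Choice of $\varphi$ |
|---|---|
| Exact interval gradient and Hessian | $\pm\partial_if,\ \pm\partial_i\partial_jf$ |
| Interval Hessian in another basis | $\pm a^\top\nabla^2f\,b$ |
| Exact αBB shift | $\max\{0,-\tfrac12\lambda_{\min}(\nabla^2f)\}$ |
| Error of a stored matrix $A$ | $\lVert\nabla^2f-A\rVert$ |
| Local bound on the third derivative | $\lVert\nabla^3f\rVert$ |

Point derivatives are the case $K=\{x\}$.

A **$(Q,P,B)$-method** works in at most $Q$ rounds and then outputs a point. In each round it chooses at most $P$ probes simultaneously, using earlier replies and a random seed. It may also receive bits at any time, at most $B$ in total. Each bit is an arbitrary function of $f$ and the history. Computation is free.

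#### 3.1.1 Illustrative example

Consider a chain $\sum_i\chi(x_{\pi(i-1)},x_{\pi(i)})$ as in [6], with a hidden permutation $\pi$. A method following derivatives from the origin uncovers one variable per query. In contrast, the nonzero entries of one exact interval Hessian over a large box show all consecutive pairs at once. A hard function for range information must therefore disguise the links that the method has not reached.

**Remark 1.** Convexity in (3.1) cannot be dropped. Let $K=\{x_1,x_2,\dots\}$ be dense. Put $\varphi=1/i$ at $x_i$ if $\|\nabla f(x_i)\|<\epsilon$, and $\varphi=0$ otherwise. This single probe names an $\epsilon$-stationary point.

### 3.2 Hard Function Construction

The variable $x$ consists of $S$ blocks $y_1,\dots,y_S\in\mathbb R^{2q}$ and one auxiliary scalar $t_\beta$ for each block $\beta$. If $n>S(2q+1)$, the remaining coordinates are unused. Block $\beta$ has a scale $\rho_\beta\ge1$, and $\nabla_\beta$ is the gradient in $y_\beta$.

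There are $N\ge S$ stages. Stage $k$ has a block $\beta(k)$ and a set $\mathcal C_k\subset\mathbb R^{2q}$ of $M$ codewords. Stages sharing a block $\beta$ have disjoint sets of codewords, all at mutual distance greater than $2\rho_\beta$.

For $c\in\mathcal C_k$, the **cell** $(k,c)$ is the set $\{x:\|y_{\beta(k)}-c\|\le\rho_{\beta(k)}\}$. Its **core** $U_{k,c}$ is defined with half this radius. Cells of the same block are disjoint. A **key** is a sequence $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_k\in\mathcal C_k$, and $\theta_{<k}$ denotes its first $k-1$ entries.

#### 3.2.1 Chains

A **chain** with parameters $\Lambda,H\ge1$ is a family of smooth functions $F_k=F_k(y;\theta_1,\dots,\theta_k)$, $1\le k\le N$, that satisfies the following assumption.

**Assumption 1.** There are sets $\mathcal H_1,\dots,\mathcal H_{N-1}$ of at most $H$ smooth functions of $y$ each, sets of blocks $I_\beta\ni\beta$, and a function $W\ge0$ with $W(0)=0$. None of these depends on the key, and for every key:

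- **(C1)** $F_{k+1}=F_k$ outside $U_{k,\theta_k}$, for $k<N$.
- **(C2)** At each point outside $U_{N,\theta_N}$, some block has $\|\nabla_\beta F_N\|\ge1$.
- **(C3)** For $k<N$, $c\in\mathcal C_k$ and $i\in\{k,k+1\}$, the difference $F_i-F_k(\cdot\,;\theta_{<k},c)$ coincides near each point with a convex combination of members of $\mathcal H_k$. The combination may depend on the point.
- **(C4)** Each $h\in\mathcal H_k$ depends only on the blocks in $I_{\beta(k)}$, and $\|\nabla^ih\|\le\Lambda$ for $1\le i\le p+1$. Each block lies in at most $\Lambda$ of the sets $I_\beta$. Moreover, $\|\nabla^{p+1}F_N\|\le\Lambda$ and $|F_N-W|\le\Lambda N$.

The lower bound needs $H$ to be much smaller than $M$. The next lemma provides this.

**Lemma 1.**

(a) For all $N\ge2$ and $q\ge1$, there is a chain with $S=N$, $\Lambda\le C$ and $M/H\ge2^{q-3}$.

(b) For $N=2^{s+1}-1$ with $s\ge1$ and $4^q\ge N$, there is a chain with $S=2s+1$, $\Lambda\le Cs^{p+3}$ and $M/H\ge2^q/(12N^4)$.

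*Proof.* See Appendix A.2. ∎

#### 3.2.2 Decoys

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2/3]$ and $0$ on $[1,\infty)$. Put $\eta=1/(2\max|\zeta'|)\le1$. Fix a smooth $1$-periodic $\psi$ with $|\psi|\le1$ and $\psi(u)=u$ on $[-1/3,1/3]$.

Every cell $(k,c)$ with $k<N$ receives a **label** $\omega_{k,c}$. The label is either $0$ or a triple $(h,\sigma,a)\in\mathcal H_k\times\{\pm1\}\times\{0,\frac12\}$. A nonzero label contributes the **decoy**

$$\eta\,\zeta\!\left(\frac{\|y_\beta-c\|}{\rho_\beta}\right)\psi\!\left(\frac{\sigma t_\beta+h(y)}{\eta}+a\right),\qquad\beta=\beta(k).\tag{3.2}$$

Let $d_\omega$ be the sum of all decoys, and put

$$g_k=F_k+d_\omega .$$

The hard function is a rescaling of $g_N$. The key is uniformly random. The labels are independent of each other and of the key. Each nonzero label has probability $1/(32NH)$, and $0$ takes the remaining probability. Hence

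$$\Pr\big[\omega_{k,\theta_k}=0\text{ for all }k<N\big]\ge7/8.\tag{3.3}$$

### 3.3 Algorithm Structure

Fix a tolerance $\tau>0$. An **interval query** at a box $X$ returns three things:

- the exact range on $X$ of every partial derivative of orders $1,\dots,p$;
- the value of $f$ at the midpoint;
- the range $f(X)$, with endpoints rounded outward to multiples of $\tau$.

Let $\underline f(X)$ be the rounded lower endpoint. For the algorithm, rescale so that $L=\epsilon=1$ and $\Delta=T$. Put

$$\kappa=\frac{3^{-(p+1)}}{(p+1)!},\qquad R=\big((p+1)!\,(T+1)\big)^{1/(p+1)},\qquad X_k=[-kR,kR]^n.$$

The **regularized step** at $x$ is a minimizer $\xi$ of the order-$p$ Taylor model of $f(x+\xi)$ plus $2\|\xi\|^{p+1}/(p+1)!$.

**Algorithm 1: Range bisection**

1. Let $m$ be the least power of two with $m\ge4(T+1)/\kappa$. Bisect the index interval $[0,m]$, always keeping a half across which $\underline f(X_k)$ drops least. Stop at an interval $[k,k+1]$.
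2. Set $X=X_k$. While $\operatorname{diam}X>1/5$, halve a longest edge of $X$ and keep a half with the same value of $\underline f$.
3. Let $x$ minimize over $X$ the order-$p$ Taylor polynomial of $f$ at the midpoint of $X$.
4. Return $x+\xi$, where $\xi$ is the regularized step at $x$.

**Theorem 1.** Let $T\ge2$ and, in the original units, $\tau\le\kappa\Delta/(4T)$. For every $f\in\mathcal F$, Algorithm 1 returns an $\epsilon$-stationary point after at most $Cn\log(nT)$ interval queries. The better of Algorithm 1 and repeated regularized steps uses at most $C\min\{T,n\log T\}$ queries.

*Proof.* See Appendix A.1. ∎

## 4. Lower Bound

Fix a chain. We first show that the decoys preserve smoothness and create no stationary points.

**Lemma 2.** For every key and all labels, $|g_N-W|\le2\Lambda N$ and $\|\nabla^{p+1}g_N\|\le C\Lambda^{p+2}$. Moreover,

$$\|\nabla g_N(x)\|\ge\frac1{4\Lambda^2}\qquad\text{for }x\notin U_{N,\theta_N}.$$

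*Proof.* Near any point, at most one decoy per block is nonzero. Thus $|d_\omega|\le S\le N$, which gives the first bound.

By (C4), each decoy has $(p+1)$-th derivative of norm at most $C\Lambda^{p+1}$. Take unit vectors $\xi_1,\dots,\xi_{p+1}$, and let $\xi_i^\beta$ be the restriction of $\xi_i$ to $t_\beta$ and the blocks in $I_\beta$. Since $\sum_\beta\|\xi_i^\beta\|^2\le\Lambda$, the Cauchy–Schwarz inequality gives

$$\big|\nabla^{p+1}d_\omega[\xi_1,\dots,\xi_{p+1}]\big|\le C\Lambda^{p+1}\sum_\beta\|\xi_1^\beta\|\,\|\xi_2^\beta\|\le C\Lambda^{p+2}.\tag{4.1}$$

Only the decoy of block $\beta$ depends on $t_\beta$, so $\partial g_N/\partial t_\beta=\sigma\zeta\psi'$. The gradient of that decoy in $y$ is therefore

$$\sigma\,\frac{\partial g_N}{\partial t_\beta}\,\nabla h+\eta\,\psi\,\nabla\zeta .$$

The last term lies in block $\beta$ and has norm at most $1/2$. For every block $\beta'$ we obtain

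$$\|\nabla_{\beta'}F_N\|\le\|\nabla_{\beta'}g_N\|+\Lambda\sum_{\beta:\,\beta'\in I_\beta}\Big|\frac{\partial g_N}{\partial t_\beta}\Big|+\frac12\le2\Lambda^2\|\nabla g_N\|+\frac12 .$$

Now apply (C2). ∎

Next, the derivatives in a true core are an average of derivatives that decoys could have produced there.

**Lemma 3.** Let $k<N$, $\omega_{k,\theta_k}=0$, $x\in U_{k,\theta_k}$, $c\in\mathcal C_k$ and $i\in\{k,k+1\}$. Then $Jg_i(x)$ is a convex combination of the vectors

$$J\big(F_k(\cdot\,;\theta_{<k},c)+d_{\omega'}\big)(x),$$

where $\omega'$ differs from $\omega$ only at the cell $(k,\theta_k)$.

*Proof.* Let $\beta=\beta(k)$. Given $h\in\mathcal H_k$ and $\sigma$, choose $a\in\{0,\frac12\}$ so that the argument of $\psi$ in (3.2) at $x$ is within $1/4$ of an integer. Near $x$, the factor $\zeta$ equals $1$, and the decoy equals $\sigma t_\beta+h$ plus a constant. The average of its derivatives over $\sigma=\pm1$ is $Jh(x)$. The claim follows from (C3). ∎

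We now show that a sequence of suprema is sensitive to few labels, although its values are exact real numbers.

Fix $k<N$. A **test** is a quantity $\sup_{x\in K}\Phi(x,\omega)$, with $\sup\emptyset=-\infty$, in which $\Phi(x,\omega)$ depends on $\omega_{k,c}$ only if $x$ lies in the cell $(k,c)$. In an adaptive sequence of tests, each pair $(K,\Phi)$ is determined by the earlier values. Call $c\in\mathcal C_k$ **pivotal** if $\omega_{k,c}=0$ and some change of this label alone changes the sequence of values.

**Lemma 4.** For an adaptive sequence of at most $m$ tests, the expected number of pivotal codewords is at most $33NHm$.

*Proof.* For each test, split $K$ into its intersections with the $M$ cells of stage $k$ and the remainder. In a fixed order, take the first part whose supremum equals the value of the test. If this part comes from a cell $(k,c)$, call $c$ a witness. The set $\mathcal W(\omega)$ of witnesses has at most $m$ elements.

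Suppose that $\omega$ and $\omega'$ differ only at $(k,c)$ and give different sequences of values. At the first difference, both evaluate the same test. The suprema over all parts other than that of $(k,c)$ agree. So $c$ is the witness for the labelling with the larger value, and $c\in\mathcal W(\omega)\cup\mathcal W(\omega')$.

Let $\omega^\ell$ be $\omega$ with the label of $(k,c)$ replaced by $\ell\ne0$. By independence,

$$\Pr[c\in\mathcal W(\omega^\ell)]=32NH\,\Pr[\omega_{k,c}=\ell,\ c\in\mathcal W(\omega)].$$

A union bound over $\ell$ gives $\Pr[c\text{ pivotal}]\le(1+32NH)\Pr[c\in\mathcal W(\omega)]$. Sum over $c$. ∎

Together, the last two lemmas limit a method to one stage per round.

**Lemma 5.** Let $Q<N$ and $M/H\ge2^{16}4^BN^6P^3$. Any $(Q,P,B)$-method applied to $g_N$ outputs a point of $U_{N,\theta_N}$ with probability at most $1/4$.

*Proof.* By averaging, we may fix the seed. Extend the method arbitrarily, within its budgets, to reply sequences that cannot occur.

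Fix a string of $B$ bits. In the **ideal run**, the method receives this string as its bits, and round $j$ is answered using $g_j$. The probes of round $j$ then depend only on $\omega$ and $\theta_{<j}$. The output does not depend on $\theta_N$, so it lies in $U_{N,\theta_N}$ with probability at most $1/M$.

Fix a round $j$, the index of a probe in that round, and a stage $k$ with $j\le k<N$. Let $\mathcal E$ be the event that $\omega_{k,\theta_k}=0$ and that this probe of the ideal run has different values on $g_k$ and $g_{k+1}$. With $\Gamma=33N^2PH$, we claim that

$$\Pr[\mathcal E]\le\frac1M+\sqrt{\frac{2\Gamma}M}.\tag{4.2}$$

Condition on $\theta_{<k}$. The probe is now determined by $\omega$, and $\theta_k$ is uniform and independent of $\omega$. For a value probe, (C1) gives $\Pr[\mathcal E\mid\omega]\le1/M$. For a probe $(K,\varphi)$ of the form (3.1), define

$$m(c)=\sup_{x\in K\setminus U_{k,c}}\varphi\Big(x,\,J\big(F_k(\cdot\,;\theta_{<k},c)+d_\omega\big)(x)\Big),\qquad c\in\mathcal C_k.$$

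Call $c$ **exposed** if $\omega_{k,c}=0$ and

$$\varphi\big(x,Jg_i(x)\big)>m(c)\tag{4.3}$$

for some $x\in K\cap U_{k,c}$, some $i\in\{k,k+1\}$ and some key beginning with $(\theta_{<k},c)$. Let $b(\omega)$ be the number of exposed codewords, with $b=1$ for a value probe.

By (C1), the suprema for $g_k$ and $g_{k+1}$ over $K\setminus U_{k,\theta_k}$ both equal $m(\theta_k)$. Thus $\mathcal E$ forces $\theta_k$ to be exposed. For both kinds of probe, $\Pr[\mathcal E\mid\omega]\le b/M$.

For each fixed $c'\in\mathcal C_k$, let $\mathcal T_{c'}$ consist of rounds $1,\dots,j-1$ of the ideal run, followed by the evaluation of $m(c')$ when it is defined. This is an adaptive sequence of at most $NP$ tests.

Take two distinct exposed codewords, named so that $m(c')\le m(c)$. Choose $x$ as in (4.3) for $c$. By Lemma 3 and the convexity of $\varphi(x,\cdot)$, some relabelling $\omega'$ of the cell $(k,c)$ satisfies

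$$\varphi\Big(x,\,J\big(F_k(\cdot\,;\theta_{<k},c')+d_{\omega'}\big)(x)\Big)>m(c)\ge m(c').$$

Here $x\in K\setminus U_{k,c'}$. So the relabelling either changes an earlier value of $\mathcal T_{c'}$ or increases its last value. In both cases, $c$ is pivotal for $\mathcal T_{c'}$.

There are therefore at least $b(b-1)/2$ pairs $(c,c')$ with $c$ pivotal for $\mathcal T_{c'}$. Summing Lemma 4 over $c'$ gives $\mathbb E[b(b-1)]\le2M\Gamma$. Since $(b-1)_+^2\le b(b-1)$, Jensen's inequality yields $\mathbb Eb\le1+\sqrt{2M\Gamma}$. This proves (4.2).

There are at most $N^2P$ events $\mathcal E$ for each string. The probability that, for some string, one of them occurs or the ideal output lies in $U_{N,\theta_N}$ is at most

$$2^B\cdot4N^2P\sqrt{\Gamma/M}\le23\cdot2^BN^3P^{3/2}\sqrt{H/M}\le\tfrac18 .$$

Suppose that none of this happens and that the event in (3.3) holds. Then every probe of round $j$ of every ideal run has the same value on $g_j,g_{j+1},\dots,g_N$. By induction on the rounds, the real run coincides with the ideal run for the string that it actually receives. Its output is outside $U_{N,\theta_N}$. The excluded events have probability at most $1/8+1/8$. ∎

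Rescaling gives the main result.

**Theorem 2.** There is $C=C(p)$ with the following property. Let $T\ge C$, $P\ge1$, $B\ge0$ and $Z=B+\log(PT)$. Suppose that either

$$\text{(a)}\quad n\ge CTZ\ \text{ and }\ Q\le T/C,\qquad\text{or}\qquad\text{(b)}\quad n\ge CZ\log T\ \text{ and }\ Q\le T/(\log T)^C.$$

Then there is a distribution on finitely many smooth functions in $\mathcal F$ for which every $(Q,P,B)$-method outputs an $\epsilon$-stationary point with probability at most $1/4$. These functions all lie within uniform distance $\Delta/2$ of one fixed function.

*Proof.* Put $f(x)=a_1g_N(a_2x)$, where

$$a_1a_2=5\Lambda^2\epsilon,\qquad a_1a_2^{p+1}\,C\Lambda^{p+2}=L,$$

with the constant of Lemma 2. Then $\nabla^pf$ is $L$-Lipschitz, and $\|\nabla f(x)\|>\epsilon$ unless $a_2x\in U_{N,\theta_N}$. Probes of $f$ are equivalent to probes of $g_N$.

Solving for $a_1$ gives $a_1\le C\Lambda^C\Delta/T$. By Lemma 2, there is thus $C_0=C_0(p)$ such that $|f(x)-a_1W(a_2x)|\le\Delta/2$ whenever

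$$N\le T/(C_0\Lambda^{C_0}).\tag{4.4}$$

Since $W\ge0=W(0)$, this also gives $f(0)-\inf f\le\Delta$.

Use the corresponding part of Lemma 1. Condition (4.4) allows $N$ of order $T$ in case (a), and of order $T$ divided by a fixed power of $\log T$ in case (b). In both cases, $Q<N$ if the constant in the theorem is large enough.

Some $q=O(Z)$ makes $M/H$ as large as Lemma 5 requires. The number of variables used, $S(2q+1)$, is $O(TZ)$ in case (a) and $O(Z\log T)$ in case (b). Lemma 5 completes the proof. ∎

## 5. Results for Interval Methods

### 5.1 Interval Hessian Frameworks

An exact interval gradient, an exact interval Hessian and the exact αBB shift together form one round with $P=O(n^2)$. Take $B=0$ and $n\ge CT\log T$ in Theorem 2. Any method built on this information that succeeds with probability at least $1/2$ needs, in the worst case,

- $\Omega(\Delta L^{1/2}\epsilon^{-3/2})$ rounds if the Hessian is $L$-Lipschitz;
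- $\Omega(\Delta L\epsilon^{-2})$ rounds if the Hessian is only known to be bounded by $L$.

Cubic regularization and steepest descent, respectively, attain these orders.

The bounds cover every rule for the size, shape and orientation of the regions, including the fixed and adaptive rules of INTHOP. They also cover any guarantee that relies only on the validity of the enclosures, since such a guarantee must hold when the enclosures are exact.

### 5.2 Effect of Bounding the Objective

Let $Q^*$ be the least number of interval queries with which a randomized method finds an $\epsilon$-stationary point of every $f\in\mathcal F$ with probability at least $1/2$.

**Theorem 3.** There is $C=C(p)$ such that, for $T\ge C$, $n\ge C\log^2T$ and $0<\tau\le\Delta/(CT)$,

$$\min\left\{\frac T{(\log T)^C},\ \frac n{C\log T\,\log(\Delta/\tau)}\right\}\le Q^*\le C\min\{T,\ n\log T\}.$$

If $n\ge CT^2\log(\Delta/\tau)$, then $Q^*\ge T/C$.

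*Proof.* The upper bound is Theorem 1.

The functions of Theorem 2 lie within $\Delta/2$ of a fixed function. Once the box is given, each rounded endpoint of $f(X)$ therefore has at most $\Delta/\tau+3$ possible values. On these functions, a method with $Q$ interval queries is a $(Q,P,B)$-method with $P\le2pn^p+1$ and $B\le6Q\log(\Delta/\tau)$.

If $Q$ is below the stated minimum, then

$$Z\log T\le6n/C+O(\log(nT))\log T.$$

For large $C$, the right-hand side is an arbitrarily small fraction of $n$, so Theorem 2(b) applies.

If $Q\le T/C$ and $n\ge CT^2\log(\Delta/\tau)$, then $TZ$ is likewise a small fraction of $n$, and Theorem 2(a) applies. ∎

**Remark 2.** When $\Delta/\tau$ is polynomial in $T$, Theorem 3 gives $Q^*=\min\{n,T\}$ up to powers of $\log T$. For $n$ of order $\log^2T$, ranges of $f$ solve the problem in $O(\log^3T)$ queries, while exact ranges of all derivatives require $T/\operatorname{polylog}T$ rounds.

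**Remark 3.** For $n\le T$, Algorithm 1 uses the ranges of $f$ only through $O(n\log T)$ binary decisions. The number of bits allowed in Theorem 2(b) is thus optimal up to a factor $O(\log^2T)$.

## 6. Conclusion

Exact ranges of derivatives, on regions of any shape, do not improve the worst-case order of regularized Taylor methods in high dimension. From polylogarithmic dimension onward, they save at most logarithmic factors. Bounds on the objective itself can save more, but only when the dimension is below about $T$. Any better rate for an interval Hessian method must come from additional structure in the objective.

The results have three limits. First, the model does not include methods that inspect a formula for $f$. Second, we count all rounds together, and do not determine the optimal trade-off when gradients and interval Hessians have separate budgets. Third, the range of $f$ is rounded. The tolerance may be as small as $\Delta\,2^{-n/(CT^2)}$, but the unrounded case remains open.

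## Appendix A. Proofs

### A.1 Proof of Theorem 1

In the rescaled units, $\tau\le\kappa/4$. Taylor's theorem and the optimality of the regularized step give the standard estimates

$$f(x)-f(x+\xi)\ge\frac{\|\xi\|^{p+1}}{(p+1)!},\qquad\|\nabla f(x+\xi)\|\le\frac{3\|\xi\|^p}{p!}.\tag{A.1}$$

If a step decreases $f$ by at most $\kappa$, then $\|\xi\|\le1/3$ and $\|\nabla f(x+\xi)\|\le1$. Repeated steps therefore succeed within $CT$ queries.

In Algorithm 1, the values $\underline f(X_k)$ are nonincreasing, and their total drop is at most $T+1$. Step 1 thus ends with $\underline f(X_k)-\underline f(X_{k+1})\le\kappa/4$.

Step 2 can always proceed, because one half contains a minimizer. It uses at most $Cn\log(nT)$ queries and ends with $\min_Xf\le\underline f(X_k)+\tau$. The Taylor error on the final box is at most $10^{-(p+1)}/(p+1)!\le\kappa/8$. Hence

$$f(x)\le\underline f(X_k)+\kappa/2\le f(0)+1 .$$

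By (A.1), $\|\xi\|\le R$, so $x+\xi\in X_{k+1}$. The last step decreases $f$ by at most $3\kappa/4$, and its endpoint is $\epsilon$-stationary.

Finally, $\log(nT)\le2\log T$ for $n\le T$. For $n>T$, the minimum in the theorem equals $T$. ∎

### A.2 Proof of Lemma 1

**Common ingredients.** Let $\mathcal D\subset\mathbb R^q$ consist of $2^q$ points of norm at most $4$, at mutual distance greater than $2$. It exists because the balls of radius $2$ around a maximal separated set cover the ball of radius $4$.

Write each block as $y_\beta=(y_\beta',y_\beta'')$ with halves in $\mathbb R^q$. Its codewords will lie in $\rho_\beta(\mathcal D\times\mathcal D)$. Fix smooth functions on $\mathbb R$ as follows:

- $v$ is nondecreasing, constant near $0$ and zero on $[13,\infty)$, with $v'\ge1$ on $[1/16,12]$.
- $w$ is nondecreasing and zero on $(-\infty,4]$, with $w'=3$ on $[8,\infty)$.
- $z$ is nonincreasing, one on $(-\infty,1/10]$ and zero on $[1/2,\infty)$, with $z'\le-2$ on $[1/5,3/10]$.
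- $\gamma$ is nonincreasing, one on $(-\infty,1/5]$ and zero on $[3/10,\infty)$.

Composed with a Euclidean norm, these have derivatives of orders $1,\dots,p+1$ bounded independently of the dimension.

For stage $k$, with $\beta=\beta(k)$ and $\rho=\rho_\beta$, put

$$u_k=\|y_\beta-\theta_k\|/\rho,\qquad z_k=z(u_k),\qquad\gamma_k=\gamma(u_k),$$

$$V_k=\rho\,v\big(\|y_\beta'-\theta_k'\|/\rho\big)+\rho\,v\big(\|y_\beta''-\theta_k''\|/\rho\big).$$

Then $-A_0\rho\le V_k\le0$, where $A_0=2|v(0)|\ge1$. We call $V_k$ a guide and its two summands half-guides. A stage has at most $2\cdot2^q$ possible half-guides. Put

$$W=\sum_\beta\rho_\beta\Big(w\big(\|y_\beta'\|/\rho_\beta\big)+w\big(\|y_\beta''\|/\rho_\beta\big)\Big).$$

At a point with $u_k>0$, choose a half of block $\beta(k)$ in which the distance to $\theta_k$ is largest. Let $e_k$ be the unit vector in that half pointing away from $\theta_k$. Then

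$$\partial_{e_k}u_k\ge\frac1{\sqrt2\,\rho},\qquad\partial_{e_k}V_k\ge0,\qquad\partial_{e_k}W\ge0,\qquad\partial_{e_k}(V_k+W)\ge1\ \text{ if }u_k\ge\tfrac1{10}.\tag{A.2}$$

To see the last two claims, take $\rho=1$ and call the chosen half $y'$. If $\|y'\|\ge4$, the cosine between $y'$ and $y'-\theta_k'$ is at least $(\|y'\|-4)/(\|y'\|+4)$. Thus $\partial_{e_k}W\ge0$ always, and $\partial_{e_k}W\ge1$ when $\|y'\|\ge8$. If $u_k\ge1/10$, then $\|y'-\theta_k'\|>1/16$. Either this distance is at most $12$, so that $v'\ge1$, or $\|y'\|>8$.

Let $\bar z_k$ and $\bar\gamma_k$ be the sums of $z_k$ and $\gamma_k$ over all choices of $\theta_k\in\mathcal C_k$. They do not depend on the key. They obey the same derivative bounds as $z_k$ and $\gamma_k$, because the summands have disjoint supports. Near a point of $U_{k,\theta_k}$ we have $(z_k,\gamma_k)=(\bar z_k,\bar\gamma_k)$. Near any other point, $z_k=\gamma_k=0$.

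**Proof of (a).** Take $\beta(k)=k$, $\rho_k=1$ and $\mathcal C_k=\mathcal D\times\mathcal D$, so that $M=4^q$. With $z_0=\bar z_0=1$, put

$$F_k=W+\sum_{j=1}^kz_{j-1}V_j .$$

Property (C1) is immediate.

For (C2), let $j$ be the first index with $u_j>1/10$. Then $z_{j-1}=1$. With $V_{N+1}=0$, (A.2) gives

$$\partial_{e_j}F_N=\partial_{e_j}(V_j+W)+(\partial_{e_j}z_j)V_{j+1}\ge1,$$

since both factors of the last term are nonpositive.

The difference in (C3) is a signed sum of at most six terms. Each is $z_{j-1}$ times a half-guide of a stage $j\in\{k,k+1\}$. Let $\mathcal H_k$ consist of $\pm6\bar z_{j-1}$ times every possible half-guide of these two stages. This set is symmetric, so its convex hull contains $0$. Hence (C3) holds with $H=2^{q+3}$.

Finally, (C4) holds with $\Lambda\le C$ when $I_\beta$ consists of $\beta$ and its neighbours. The bound on $\nabla^{p+1}F_N$ follows as in (4.1), because each block occurs in a bounded number of terms. ∎

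**Proof of (b).** The stages are the nodes of a complete binary tree of height $s$, numbered in post-order: left subtree, right subtree, parent. Leaves have height $0$.

For each $j<s$, the left children of height $j$ share one block, and the right children of height $j$ share another. The root has its own block. A block of height $j$ has scale $2^j$. Assign to the nodes disjoint subsets of $\mathcal D\times\mathcal D$ of size $M=\lfloor4^q/N\rfloor$, multiplied by their scales.

Put $D_j=A_0(2j+1)2^j$. For a node $\mu$ of height $j$ and functions $A,A'$, define the switch

$$[A,A']_\mu=(1-\gamma_\mu)A+\gamma_\mu A'+E_\mu,\qquad E_\mu=-D_j\gamma_\mu-2^jz_\mu .$$

For a leaf $\nu$, let $G_\nu=V_\nu$. For a node $\nu$ with left child $l$ and right child $r$, let

$$G_\nu=\big[G_l,\,[G_r,V_\nu]_r\big]_l .$$

Since $D_{j+1}\ge2D_j+(A_0+1)2^{j+1}$, induction gives $-D_j\le G_\nu\le0$ at height $j$. The function $G_\nu$ depends only on $\beta(\nu)$ and on blocks of smaller height. It depends on $\beta(\nu)$ only through $V_\nu$, which has a nonnegative coefficient.

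Define $F_k$ as $W+G_N$, with $\gamma_\mu$ and $z_\mu$ replaced by zero for all $\mu\ge k$. The root has no switch, so $F_N=W+G_N$.

For $\nu>1$, the coefficient of $V_\nu$ contains the factor $\gamma_{\nu-1}$. Indeed, if $\nu$ is internal, then $\nu-1$ is its right child. If $\nu$ is a leaf, it is the first node in the subtree of some right child, and $\nu-1$ is that child's sibling. Thus $F_k$ depends only on $\theta_1,\dots,\theta_k$.

*Property (C1).* This holds because $\gamma_k$ and $z_k$ vanish outside $U_{k,\theta_k}$.

*Property (C2).* We prove by induction that, if $u_\nu\ge1/10$, then $\partial_{e_\mu}(G_\nu+W)\ge1$ for some $\mu$ in the subtree of $\nu$ with $u_\mu>0$. For leaves, this is (A.2).

Consider a switch $[G_\mu,A']_\mu$ at height $j$, where $A'\le0$ does not depend on block $\beta(\mu)$. Assume the claim for $\mu$. There are three cases.

1. If $u_\mu>3/10$, the switch equals $G_\mu-2^jz_\mu$ nearby. Take the direction supplied by the claim for $\mu$. Along it, $-z_\mu$ has nonnegative derivative, because the direction is either $e_\mu$ or lies in another block.
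2. If $1/5\le u_\mu\le3/10$, take $e=e_\mu$. The derivative of the switch is
$$(1-\gamma_\mu)\,\partial_eG_\mu+(\partial_e\gamma_\mu)(A'-D_j-G_\mu)-2^j\partial_ez_\mu .$$
The first two terms are nonnegative and the third is at least $\sqrt2$. Also $\partial_eW\ge0$.
3. If $u_\mu<1/5$, the switch equals $A'$ plus a function of block $\beta(\mu)$ nearby.

In cases 1 and 2, the switch plus $W$ has derivative at least $1$ in a direction from the subtree of $\mu$.

Apply this to $\mu=l$. If case 3 occurs, apply it to $\mu=r$, whose subtree does not use block $\beta(l)$. If case 3 occurs again, then $G_\nu$ locally equals $V_\nu$ plus functions of blocks $\beta(l)$ and $\beta(r)$, and (A.2) applies to $e_\nu$. This completes the induction, and the claim at the root gives (C2).

*Properties (C3) and (C4).* Expand $F_k-W$, keeping the factors $1-\gamma_\mu$ intact. Each term is $E_\nu$ or a half-guide of some node $\nu$, multiplied by at most $2s$ factors $\gamma_\mu$ or $1-\gamma_\mu$.

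If $\nu$ has height $j$, these factors have height at least $j-1$. By the product rule, the $i$-th derivative of the term has norm at most

$$Cs\,2^j(s\,2^{-j})^i\le Cs^{p+2},\qquad1\le i\le p+1.\tag{A.3}$$

At a given point, call $\mu$ live if $\mu<k$ and the point lies in $U_{\mu,\theta_\mu}$. Each block has at most one live node and the root is never live, so at most $2s$ nodes are live.

Each switch occurs once in the formula. A switch that is not live locally equals its first argument. Hence at most $2s+1$ guides and $2s$ functions $E_\mu$ survive near the point. This leaves at most $6s+2$ terms.

In each surviving term, replace $\gamma_\mu$ and $z_\mu$ by their barred versions for live nodes, and by zero otherwise. The term is locally unchanged. It now belongs to a family $\mathcal G$ that does not depend on the key and satisfies (A.3).

A member of $\mathcal G$ is specified by a node, one of at most $2\cdot2^q+1$ leading factors, and at most $2s$ binary choices. Since $4^s\le N^2$, we have $|\mathcal G|\le3N^32^q$.

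The difference in (C3) is locally a signed sum of at most $12s+4$ members of $\mathcal G$. So (C3) holds with $\mathcal H_k=\pm(12s+4)\mathcal G$ and $H=6N^32^q$. This gives $M/H\ge2^q/(12N^4)$.

Let every $I_\beta$ contain all blocks. By (A.3), the count of surviving terms and $D_s\le CsN$, property (C4) holds with $\Lambda=Cs^{p+3}$. ∎
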